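\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\AX}{\mathsf{AX}\,}
\newcommand{\EX}{\mathsf{EX}\,}
\newcommand{\AG}{\mathsf{AG}\,}
\newcommand{\EF}{\mathsf{EF}\,}
\begin{document}
\title{A Short Proof of the Verification Theorem for Rectilinear Self-Assembly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of Sterling's verification theorem for the Abstract Tile Assembly Model. The input is an arbitrary temperature-2 tile assembly system $\TT$, with nonnegative bond strengths, whose growth is confined to an $n\times n$ surface. After evaluating $\mathcal{O}(n^2)$ configurations, the algorithm exhibits an assembly sequence that is not rectilinear, or certifies that $\TT$ has a unique terminal assembly on the surface, or exhibits assembly sequences for two different terminal assemblies. We grow one assembly, diagonal by diagonal, and make one local test at each site. A single lemma shows that these tests account for every order of growth. The algorithm takes $\mathcal{O}(|\TT|\cdot n^2)$ unit-cost operations, where $|\TT|$ is the number of tile types, and its analysis uses neither temporal logic nor partial order reduction. We also give a short, separate proof of Sterling's reduction of unique terminal assembly on a bounded surface to model checking in Computation Tree Logic.
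\end{abstract}

\section{Introduction}
Algorithmic self-assembly builds large structures from small parts that react only to their immediate surroundings. In the Abstract Tile Assembly Model (aTAM) of Winfree~\cite{winfree} and Rothemund and Winfree~\cite{rw}, the parts are square tiles, which join a seed one at a time and in no prescribed order. The designer of a tile set usually wants every order to lead to the same structure. One successful simulation does not establish this, and an exhaustive search may meet exponentially many configurations, even on a bounded surface.

Sterling~\cite{sterling} approached this problem through formal verification. He interpreted the aTAM on an $n\times n$ surface in Computation Tree Logic (CTL), and then turned to \emph{rectilinear} systems, which grow only northward and eastward, with no excess binding strength. His main algorithmic result~\cite[Theorem~3]{sterling} states that $\mathcal{O}(n^2)$ configurations suffice either to refute rectilinearity or to decide whether the terminal assembly on the surface is unique. The argument there combines the CTL interpretation, a test for rectilinearity, and a partial order reduction that treats two kinds of region on the surface.

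We prove that theorem directly, in the same setting: temperature 2, nonnegative strengths, and growth confined to the surface. The idea is as follows. Grow one assembly $\alpha$ by diagonals, and call a step \emph{bad} if it is not rectilinear or disagrees with $\alpha$. Consider the first bad step of any assembly sequence, and let $p$ be its site. A tile already placed to the north or east of $p$ was placed rectilinearly, so it relied only on the diagonal through $p$. Hence we can reproduce the bad step by growing $\alpha$ through that diagonal, leaving out $p$, and adding at most two tiles. This gives one configuration to test for each site. Rectilinearity and uniqueness are checked by the same test.

Section~\ref{section:background} fixes the model. Section~\ref{section:ctl} recovers the CTL interpretation~\cite[Theorem~1]{sterling}. Section~\ref{section:sweep}, which does not depend on Section~\ref{section:ctl}, presents the algorithm and our main theorem, Theorem~\ref{theorem:main}. Section~\ref{section:conclusion} lists some further questions. Both theorems are proved in the Appendix, and no outside result is used.

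The idea of withholding one site, and asking what else could bind there, is due to earlier authors. Adleman \emph{et al.}~\cite{adleman} verify unique assembly for arbitrary systems by regrowing, for each site, the largest producible subassembly that avoids it. On our surface this takes $\mathcal{O}(n^4+|\TT|\cdot n^2)$ time, and the regrowth can pass through order $n^4$ configurations. Doty~\cite{doty} avoids the regrowth at temperature 1 by means of biconnected components. Rothemund~\cite{rothemund} gave earlier tests for unique production. Our local test is closest to the local determinism of Soloveichik and Winfree~\cite{solwin}, a sufficient condition for uniqueness that is checked along one assembly sequence. Arguing from the first deviating step is also standard in this literature. What we add is the use of diagonals. Each test configuration is then plainly producible and can be read off from $\alpha$, so a failed test supplies the required counterexample. Finally, work on pattern assembly~\cite{pats} uses the word ``rectilinear'' for systems in which the direction of growth is built in. Here the input carries no such promise.

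\section{Background}\label{section:background}
\subsection{Tile self-assembly background}
Fix the surface $Q=\{0,\ldots,n-1\}^2$, whose elements we call \emph{sites}. A tile assembly system (TAS) $\TT$ has a finite set $T$ of tile types, and we write $|\TT|=|T|$. A \emph{configuration} is a partial map from $Q$ to $T$, which we also regard as a set of tiles $(p,t)$. Two adjacent tiles have a \emph{bond strength}, a nonnegative integer determined by their types and the sides that meet. They \emph{bond} if it is positive. It will not matter how strengths are computed from glues, so the glue relations allowed in~\cite{sterling} are covered. The system also has a \emph{seed} $\sigma$, a nonempty stable configuration of any size and shape in $Q$.

A type $t$ can \emph{attach} at $p$ in a configuration $\beta$ if $p$ is empty in $\beta$ and the bond strengths of $t$ with the neighbors of $p$ total at least 2. Adding this tile is a \emph{step}. An \emph{assembly sequence} is a sequence of steps that starts from $\sigma$, and the configurations it reaches are \emph{producible}. A \emph{terminal assembly} is a producible configuration with no step. Since $Q$ is finite, every assembly sequence extends to a terminal assembly. As in the experiments of~\cite{sterling}, all these notions refer to growth within $Q$, unless we say otherwise.

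We state the definition of rectilinearity from~\cite[Section~4]{sterling} one step at a time.
\begin{definition}\label{definition:rectilinear}
A step is \emph{rectilinear} if the new tile bonds only on its south and west sides, with total strength exactly 2. An assembly sequence is rectilinear if all its steps are, and $\TT$ is rectilinear if all its assembly sequences are.
\end{definition}

Because strengths are nonnegative, additional neighbors can only add bonds. This gives the following monotonicity property.
\begin{quote}
\textbf{(M)} Suppose $t$ can attach at $p$ in $\beta$. Let $\gamma$ be a configuration in which $p$ is empty and which contains every tile of $\beta$ that $t$ bonds to. Then $t$ can attach at $p$ in $\gamma$. If the step in $\gamma$ is rectilinear, so is the step in $\beta$.
\end{quote}
We also need a well-known fact.
\begin{lemma}\label{lemma:conflict}
$\TT$ has a unique terminal assembly iff no two producible configurations have different tile types at the same site.
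\end{lemma}
\begin{proof}
Two configurations with different types at one site extend to different terminal assemblies. Conversely, suppose there is no such pair, and let $\beta$ and $\gamma$ be terminal assemblies. If $\beta\not\subseteq\gamma$, take the first tile $(p,t)\notin\gamma$ in an assembly sequence for $\beta$. Then $p$ is empty in $\gamma$, so by (M) the type $t$ can attach there, a contradiction. Thus $\beta\subseteq\gamma$, and by symmetry $\beta=\gamma$. \qed
\end{proof}

\subsection{Model checking background}
CTL~\cite{ctl} is interpreted over transition systems with an initial state, in which each state has at least one successor and is labeled by the set of atomic propositions true there. The formulas $\EX\varphi$ and $\AX\varphi$ say that $\varphi$ holds in some successor and in every successor, respectively. The formulas $\EF\varphi$ and $\AG\varphi$ say that it holds in some reachable state and in every reachable state. A \emph{model} of a formula is a system whose initial state satisfies it, and \emph{model checking} asks whether a given system is a model.

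\section{Expressing unique assembly in CTL}\label{section:ctl}
Take the pairs $a=(p,t)\in Q\times T$ as atomic propositions, so that a configuration is itself a label. For a neighbor $q$ of $p$, let $h_{q,s}$ be the disjunction of those atoms $(q,u)$ that would bond to $(p,t)$ with strength at least $s$. Then ``$t$ can attach at $p$'' is expressed by
\[
g_a=\bigwedge_{u\in T}\neg(p,u)\;\wedge\;\Big(\bigvee_{q}h_{q,2}\;\vee\;\bigvee_{q\neq r}(h_{q,1}\wedge h_{r,1})\Big),
\]
where $q$ and $r$ range over the neighbors of $p$. Atoms at sites outside $Q$ are read as false.

Let $\mathrm{CTL}(\TT,n)$ be the conjunction of the atoms in $\sigma$, the negations of the other atoms, and the following axioms, for all atoms $a\neq b$:
\begin{align}
&\AG\big(a\rightarrow\AX a\big), \label{ax:stay}\\
&\AG\big(\neg a\rightarrow((\EX a)\leftrightarrow g_a)\big), \label{ax:bind}\\
&\AG\big((\neg a\wedge\neg b)\rightarrow\AX\neg(a\wedge b)\big). \label{ax:one}
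\end{align}
This is the interpretation of~\cite{sterling}, rewritten with explicit next-state operators. The \emph{canonical system} $M_{\TT,n}$ has the producible configurations as states and $\sigma$ as initial state. Its transitions are the steps, together with a loop at each terminal assembly. It may be exponentially large, but it is specified by $\sigma$ and the formulas $g_a$. The properties to be checked are
\[
\mathit{Unique}=\bigwedge_{p\in Q}\;\bigwedge_{t\neq u}\neg\big(\EF(p,t)\wedge\EF(p,u)\big),
\qquad
\mathit{Fits}=\bigwedge_{p\in\partial Q}\;\bigwedge_{t\in T}\neg\EF g_{(p,t)}.
\]
The second concerns growth in a larger region, either the plane or its first quadrant. Here $\partial Q$ is the set of sites of that region that lie outside $Q$ and are adjacent to it. Terminal assemblies in the larger region may be infinite.

\begin{theorem}\label{theorem:ctl}
The formulas $\mathrm{CTL}(\TT,n)$, $\mathit{Unique}$ and $\mathit{Fits}$ can be constructed in time polynomial in $n$ and the size of $\TT$, and $M_{\TT,n}$ is a model of $\mathrm{CTL}(\TT,n)$. In every model of $\mathrm{CTL}(\TT,n)$:
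\begin{enumerate}
\item[(a)] the labels of the reachable states are exactly the producible configurations;
\item[(b)] $\mathit{Unique}$ holds iff $\TT$ has a unique terminal assembly on $Q$;
\item[(c)] $\mathit{Unique}\wedge\mathit{Fits}$ holds iff $\TT$, growing in the larger region, has a unique terminal assembly and that assembly lies in $Q$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{appendix:ctl}.

\section{A diagonal sweep for rectilinear tile assembly systems}\label{section:sweep}
Even a rectilinear TAS with a unique terminal assembly can have exponentially many producible configurations~\cite[Proposition~1]{sterling}. We now single out one test configuration for each site.

The \emph{level} of the site $(x,y)$ is $x+y$. The south and west neighbors of a site are one level below it, and the north and east neighbors are one level above. In particular, sites on the same level are never adjacent. Algorithm $A$ has two stages.

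\begin{description}
\item[Sweep.] Starting from $\sigma$, visit each site outside the seed once, in order of level. If some type can attach at the visited site, attach any one such type. Let $\alpha$ be the result. Call a step at a site $p$ \emph{good} if it is rectilinear and places $\alpha(p)$, and \emph{bad} otherwise. (If $p$ is empty in $\alpha$, every step at $p$ is bad.)
\item[Probe.] For each site $p$ outside the seed, let $\alpha_p$ consist of the seed and all tiles of $\alpha$, other than one at $p$, whose level is at most that of $p$. Form the \emph{probe} $\gamma_p$ by adding to $\alpha_p$ the tile of $\alpha$ north of $p$ and the tile of $\alpha$ east of $p$, each provided that it exists and can attach to $\alpha_p$. Try every type at $p$ in $\gamma_p$, looking for a bad step.
\end{description}

The sweep alone would not suffice. Take $n=2$ and a seed tile $s$ at the origin. Let the only bonds, all of strength 2, join $a$ east of $s$, $b$ north of $a$, $c$ west of $b$, and $d$ north of $s$. The sweep places $a$, $d$ and $b$ rectilinearly, and never has a choice of type. But the probe at $(0,1)$ consists of $s$, $a$ and $b$, and there $c$ can attach by its east side.

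Our main theorem is Theorem~3 of~\cite{sterling}, with an explicit time bound and with rectilinearity added to the second outcome. We charge unit cost for an array access and for evaluating a bond strength.

\begin{theorem}\label{theorem:main}
Given any TAS $\TT$ and surface size $n$, algorithm $A$ yields one of the following:
\begin{enumerate}
\item[(i)] an assembly sequence of $\TT$ that is not rectilinear;
\item[(ii)] a correct assertion that $\TT$ is rectilinear and has a unique terminal assembly on $Q$;
\item[(iii)] two assembly sequences of $\TT$ that end in different terminal assemblies on $Q$.
\end{enumerate}
It evaluates $\mathcal{O}(n^2)$ configurations and runs in time $\mathcal{O}(|\TT|\cdot n^2)$.
\end{theorem}
The proof is in Appendix~\ref{appendix:main}. The rectilinearity test in~\cite{sterling} also restricts where strength-2 glues may be exposed, which suggests a narrower class than that of Definition~\ref{definition:rectilinear}. A sequence as in (i) is a counterexample for any narrower class as well, so Sterling's statement follows under that reading too.

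\section{Conclusion and future work}\label{section:conclusion}
The verification theorem rests on one local fact: a tile placed rectilinearly depends only on the preceding diagonal. We mention two questions that this argument leaves open.
\begin{description}
\item[Arbitrary growth.] In outcome (i), the algorithm does not decide uniqueness. Can uniqueness be decided in time $\mathcal{O}(|\TT|\cdot n^2)$ for all temperature-2 systems? In general, whether a neighbor of $p$ can be placed before $p$ depends on distant tiles.
\item[Errors and detachment.] We use that bonds are never negative and that tiles never leave. Kinetic models, whose verification is proposed in~\cite{sterling}, allow tiles to detach and would need a different argument.
\end{description}

\begin{thebibliography}{9}
\bibitem{adleman}
L.~Adleman, Q.~Cheng, A.~Goel, M.-D.~Huang, D.~Kempe, P.~Moisset de Espan\'es, and P.~W.~K. Rothemund. Combinatorial optimization problems in self-assembly. In \emph{Proceedings of STOC} (2002), 23--32.
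\bibitem{ctl}
E.~M. Clarke and E.~A. Emerson. Design and synthesis of synchronization skeletons using branching time temporal logic. In \emph{Logics of Programs}, LNCS 131 (1982), 52--71.
\bibitem{doty}
D.~Doty. Producibility in hierarchical self-assembly. arXiv:1304.7804 (2013).
\bibitem{pats}
L.~Kari, S.~Kopecki, P.-\'E. Meunier, M.~J. Patitz, and S.~Seki. Binary pattern tile set synthesis is NP-hard. arXiv:1404.0967 (2014).
\bibitem{rothemund}
P.~W.~K. Rothemund. \emph{Theory and Experiments in Algorithmic Self-Assembly}. PhD thesis, University of Southern California, 2001.
\bibitem{rw}
P.~W.~K. Rothemund and E.~Winfree. The program-size complexity of self-assembled squares. In \emph{Proceedings of STOC} (2000), 459--468.
\bibitem{solwin}
D.~Soloveichik and E.~Winfree. Complexity of self-assembled shapes. \emph{SIAM Journal on Computing} 36 (2007), 1544--1569.
\bibitem{sterling}
A.~Sterling. Formal verification of self-assembling systems. arXiv:1007.3712 (2010).
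\bibitem{winfree}
E.~Winfree. \emph{Algorithmic Self-Assembly of DNA}. PhD thesis, California Institute of Technology, 1998.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{theorem:ctl}}\label{appendix:ctl}
\begin{proof}
The formulas are explicit and contain $\mathcal{O}(|\TT|^2n^4)$ atoms and connectives. The axioms hold in $M_{\TT,n}$ by the definition of a step.

In any model, the initial state has label $\sigma$. Consider a reachable state whose label is a configuration $\beta$. By (\ref{ax:stay}) and (\ref{ax:one}), the label of a successor is $\beta$ together with at most one new atom. By (\ref{ax:bind}), the new atoms that occur are exactly the steps available in $\beta$. Induction on the length of a path, and on the length of an assembly sequence, gives the two inclusions in (a). Part (b) follows from (a) and Lemma~\ref{lemma:conflict}.

By (a), $\mathit{Fits}$ holds iff no assembly sequence in the larger region takes a first step outside $Q$. If it holds, then the assembly sequences and terminal assemblies are the same in both regions, and (c) follows from (b). If it fails, continue a sequence that leaves $Q$ by visiting every site infinitely often and attaching a tile whenever possible. The limit is terminal, because a tile that could attach to it could attach from some finite stage onward. This terminal assembly does not lie in $Q$, so both sides of (c) are false. \qed
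\end{proof}

\section{Proof of Theorem~\ref{theorem:main}}\label{appendix:main}
The following lemma shows that the probes account for every order of growth.

\begin{lemma}\label{lemma:probe}
If some assembly sequence contains a bad step, then some probe $\gamma_p$ has a bad step at $p$.
\end{lemma}
\begin{proof}
Let the first bad step of the sequence attach $t$ at $p$ in $\beta$. All earlier steps are good, so $\beta\subseteq\alpha$. We claim that every tile of $\beta$ adjacent to $p$ belongs to $\gamma_p$.

Seed tiles, and the tiles south and west of $p$, already belong to $\alpha_p$. Any other such tile lies north or east of $p$, and was placed by a good step while $p$ was empty. In that step it bonded only to tiles of $\alpha$ on the level of $p$, at sites other than $p$. These all belong to $\alpha_p$. By (M), the tile can attach to $\alpha_p$, so it belongs to $\gamma_p$. This proves the claim.

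By (M) again, $t$ can attach at $p$ in $\gamma_p$, and if this step were good, the step in $\beta$ would be good too. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{theorem:main}]
Suppose $A$ finds no bad step. By Lemma~\ref{lemma:probe}, every step of every assembly sequence is good. Hence $\TT$ is rectilinear, and every producible configuration is contained in $\alpha$. Lemma~\ref{lemma:conflict} gives outcome (ii).

Suppose instead that $A$ finds a bad step, attaching $t$ at $p$ in $\gamma_p$. Take the sweep through the level of $p$, and omit its step at $p$, if there is one. The remaining steps are still legal, because those after $p$ are on its level and so are not adjacent to it. They produce $\alpha_p$. Append the at most two steps that give $\gamma_p$, and then the bad step. This is an assembly sequence, and if its last step is not rectilinear we have outcome (i).

If the last step is rectilinear, then $t$ bonds only to tiles south and west of $p$. These were present when the sweep visited $p$, so by (M) the sweep placed some tile there. Since the step is bad, $\alpha(p)\neq t$. Extending both this sequence and the sweep to terminal assemblies gives outcome (iii).

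It remains to count. The sweep, the probes, and the two extensions each involve $\mathcal{O}(n^2)$ configurations. A probe need not be regrown: membership in $\alpha_p$ can be read from $\sigma$ and $\alpha$ in constant time, and hence so can the four neighbors of $p$ in $\gamma_p$. Thus both stages spend $\mathcal{O}(|\TT|)$ time per site. To extend a sequence to a terminal assembly, queue all sites, try to attach a tile at each in turn, and requeue the neighbors of every newly filled site. This takes at most $5n^2$ trials, each in time $\mathcal{O}(|\TT|)$. The output has length $\mathcal{O}(n^2)$, so the total time is $\mathcal{O}(|\TT|\cdot n^2)$. \qed
\end{proof}
\end{document}
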